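\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Pos}{\widetilde{P}os}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}

\title[Approximating Sections of the Nonnegative Cone]{Approximating Low Dimensional Sections of the Nonnegative Cone with Fewest Facets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many facets are needed to approximate an $m$ dimensional section, through $(x_1^2+\ldots+x_n^2)^d$, of the cone of nonnegative forms of degree $2d$ in $n\geq m-1$ variables. Put $D=\binom{n+d-1}{d}$. For fixed $m\geq 4$ and ratio $1+\eps\leq 2$, the worst section needs $\Theta(D^{(m-3)/2}\eps^{-(m-2)/2})$ facets. For $m=3$ it needs $\Theta(\eps^{-1/2}\ln D)$. So the degree enters the exponent of $n$, which corrects a bound of Erg\"ur. Our upper bound comes from a theorem on arbitrary convex bodies, which gives the optimal dependence on the coefficient of symmetry in Barvinok's thrifty approximations. We also show that, at constant ratio, even symmetric forms need $\Theta(\ln n)$ facets in degree six and $n^{d^2/4+O(d)}$ facets in degree $2d$.
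\end{abstract}

\maketitle

\section{Introduction}

Write $P_{n,2d}$ for the space of real forms of degree $2d$ in $n$ variables, $\sigma$ for the uniform probability measure on $S^{n-1}$, and $r$ for $(x_1^2+\ldots+x_n^2)^d$. Erg\"ur \cite{ergur} showed that a constant ratio polyhedral approximation of the cone of all nonnegative forms needs exponentially many facets. For quadratic forms see also \cite{AS,fawzi}. This note is about sections of the cone of small dimension.

We follow the notation of \cite{ergur}. Throughout, $E\subseteq P_{n,2d}$ is a linear subspace with $r\in E$, and
$$ \Pos_E:=\Big\{f\in E:\ f\geq 0,\ \int f\,d\sigma=1\Big\}. $$
For $\eps>0$, let $F(E,\eps)$ be the least number of facets of a polytope $K$ with
$$ \Pos_E-r\subseteq K\subseteq(1+\eps)(\Pos_E-r). $$
Up to a factor $\dim E$, this is also the least number of points of the sphere such that every $f\in E$ which is nonnegative at these points satisfies $f\geq-\eps\int f\,d\sigma$ on the whole sphere (Lemma \ref{caps}).

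Now fix $m=\dim E$ and $\eps$. Does $F(E,\eps)$ have to grow with $n$ at all, and if so, at what rate? About its centroid, a convex body of fixed dimension can be approximated with a bounded number of facets \cite{BI,dudley}. Here the center $r$ is prescribed. An upper bound $O(n^{m-2})$ is stated in \cite{ergur}, and we know of no work on lower bounds. A space of trinomials already shows that the answer depends on the degree.

\begin{ex}[Three Monomials]
Let $E=\spn\{r,x_1^{2d},x_1^{2d-1}x_2,x_1^{2d-2}x_2^2\}$ and $\delta=\int x_1^{2d}d\sigma$. For fixed $d$, the number $\delta$ has order $n^{-d}$. For $0\leq a\leq 1$ consider
$$ f_a=x_1^{2d-2}\big((x_2-ax_1)^2-2^{d+2}\delta x_1^2\big). $$
The mean of $f_a$ is at most $2\delta$, and its minimum on the sphere is at most $-4\delta$. It is negative only where $|x_2/x_1-a|<\sqrt{2^{d+2}\delta}$. A set of test points must meet all these regions, so $F(E,1)=\Omega(n^{d/2})$.
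\end{ex}

To state the general answer we define, for $\mu\geq 1$ and $0<\eps\leq\mu$,
$$ \Lambda_2(\mu,\eps):=\frac{\ln(2\mu)}{\ln(1+\sqrt{\eps})},\qquad
\Lambda_k(\mu,\eps):=\Big(\frac{\mu}{\eps}\Big)^{\frac{k-2}{2}}\sqrt{1+\frac1\eps}\quad(k\geq 3). $$
These numbers are at least $1$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

\begin{thm}\label{main}
Let $m\geq 3$, $n\geq m-1$, $d\geq 1$, $D=\binom{n+d-1}{d}$ and $0<\eps\leq D$. Then
$$ \Big(\frac{c}{\sqrt m}\Big)^{m}\Lambda_{m-1}(D,\eps)\ \leq\ \max_{\dim E=m}F(E,\eps)\ \leq\ C^m\Lambda_{m-1}(D,\eps). $$
One explicit subspace gives the lower bound for all $\eps$. The upper bound is achieved by polytopes whose facets are pointwise evaluations.
\end{thm}

For fixed $m$, the theorem is sharp in $n$, $d$ and $\eps$ simultaneously. If $d$ and $\eps$ are fixed too, the growth is $\ln n$ for $m=3$ and $n^{d(m-3)/2}$ for $m\geq4$. The ratio considered in \cite{ergur} has $\eps$ of order $\ln(n)/n$, and substituting this value gives the following.

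\begin{cor}\label{correct}
Fix $m\geq3$ and $d\geq1$, and let $1+\eps=(1+\frac nm)^{3m/n}$. As $n\to\infty$, the maximum of $F(E,\eps)$ over $m$ dimensional subspaces has order
$$ \sqrt{n\ln n}\quad(m=3),\qquad n^{\frac{d(m-3)}{2}}\Big(\frac{n}{\ln n}\Big)^{\frac{m-2}{2}}\quad(m\geq4). $$
In particular, it is $O(n^{m-2})$ if and only if $m=3$, or $d=1$, or $(m,d)=(4,2)$.
\end{cor}

Thus \cite[Theorem 1.4]{ergur} holds, with room to spare, in the three listed cases, and fails in all others. The randomized bound \cite[Theorem 1.6]{ergur} is bounded in $n$ at fixed degree and ratio, so it too cannot hold as stated. Remark \ref{gap} locates the two difficulties.

The upper bound in Theorem \ref{main} uses only one property of forms, namely Blekherman's computation of the coefficient of symmetry of the nonnegative cone \cite{blekherman}. For a convex body $B\subset\R^k$ with the origin in its interior, let $V(B,\eps)$ be the least number of vertices of a polytope $P$ with $P\subseteq B\subseteq(1+\eps)P$.

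\begin{thm}\label{bodies}
Let $k\geq2$, $\mu\geq1$ and $0<\eps\leq\mu$. Then
$$ c^k\Lambda_k(\mu,\eps)\ \leq\ \max\{V(B,\eps):\ B\subset\R^k,\ -B\subseteq\mu B\}\ \leq\ C^k\Lambda_k(\mu,\eps). $$
\end{thm}

This problem was studied by Barvinok \cite[Corollary 1.5]{barvinok}, who obtained $(C\sqrt{\mu/\eps}\,\ln(\mu/\eps))^k$ vertices for small $\eps/\mu$. Nasz\'odi, Nazarov and Ryabogin \cite{NNR} obtained $C^k\eps^{-(k-1)/2}$ vertices when the origin is the centroid. Applying their theorem about the centroid, with accuracy of order $\eps/\mu$, gives $C^k(\mu/\eps)^{(k-1)/2}$ for $\eps\leq1$. This is the best earlier bound we know. Theorem \ref{bodies} saves a factor $\sqrt\mu$ for $k\geq3$, replaces $\sqrt\mu$ by a logarithm for $k=2$, and is optimal up to the factor $C^k$. Aubrun and Szarek \cite{AS} had noticed that some dependence on $\mu$ is unavoidable, by placing the origin near the boundary of a disk. For coarse approximation about the centroid in high dimension, see \cite{HR}.

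Subspaces with more structure can be much easier than the worst case. The classical instance is the following.

\begin{ex}[Even Symmetric Forms]
Let $E_{n,2d}$ be the space of forms of degree $2d$ which are invariant under permutations and sign changes of the variables. Its dimension is independent of $n$ once $n\geq d$. Choi, Lam and Reznick \cite{CLR} proved that a form in $E_{n,6}$ is nonnegative as soon as it is nonnegative at the $n$ points $(1,\ldots,1,0,\ldots,0)$. The corresponding base is an $n$-gon.
\end{ex}

Our last theorem says that logarithmically many sides approximate this $n$-gon, and that degree six is the last degree in which the growth is logarithmic.

\begin{thm}\label{symm}
Fix $\eps>0$ and let $n\to\infty$. Then $F(E_{n,6},\eps)=\Theta(\ln n)$. For fixed $d\geq4$ and $q=\lfloor d/2\rfloor$,
$$ F(E_{n,2d},\eps)=\Omega\big(n^{\max\{1/2,\,(q-1)(q-3)\}}\big),\qquad F(E_{n,2d},\eps)=O\big(n^{q+d(q-1)/2}\big). $$
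\end{thm}

Both exponents are $d^2/4+O(d)$. We do not determine the linear term.

The second section lists the tools we borrow from convex geometry, and the third translates the problem on forms into a problem on convex bodies. The lower bounds in Theorems \ref{main} and \ref{bodies} are proved in the fourth section and the upper bounds in the fifth. The last section proves Theorem \ref{symm}.

\section{The Ellipsoids of John and Milman}

We write $|\cdot|$ for the Euclidean norm, $B_2^k$ for the unit ball and $\omega_k$ for its volume. The support function of a set $B$ is $h_B$ and its polar is $B^\circ$. If $L=-L$ is a convex body, then $\norm{\cdot}_L$ is the norm with unit ball $L$.

By John's theorem \cite{john}, a symmetric convex body in the plane has a linear image $L$ with $\frac{1}{\sqrt2}B_2^2\subseteq L\subseteq B_2^2$. In higher dimensions we use a theorem of Milman \cite{milman}; see also \cite[Chapter 7]{pisier}.

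\begin{thm}[Milman]\label{M}
There is an absolute constant $C_0$ such that every symmetric convex body in $\R^k$ has an invertible linear image $L$ for which each of $L$ and $L^\circ$ is covered by at most $C_0^k$ translates of $B_2^k$.
\end{thm}

Covering a segment $[-x,x]$ takes at least $|x|$ unit balls. So in this position $L$ and $L^\circ$ lie in $C_0^kB_2^k$, and by polarity
\begin{equation}\label{norms}
\norm{x}_L\leq C_0^k|x|,\qquad \norm{x}_{L^\circ}\leq C_0^k|x|.
\end{equation}

We also use two standard volumetric facts. First, a symmetric convex body $L\subset\R^k$ contains a set $Y$ of at most $5^k$ points with $L\subseteq2\conv Y$, namely a $\frac12$-net for $\norm{\cdot}_L$. Second, for $j\geq1$ and $\rho>0$, each of $B_2^j$ and $S^j$ contains at least $\rho^{-j}$ points at mutual distances at least $\rho$. We call such a set $\rho$-separated.

\section{Convex Geometry of the Sections}

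We recall the duality used in \cite{blekherman,ergur}. Let $\dim E=m$. Give $U(E)=\{g\in E:\int g\,d\sigma=0\}$ the inner product of $L^2(\sigma)$. For $v\in S^{n-1}$ define $\phi_E(v)\in U(E)$ by $\ip{g}{\phi_E(v)}=g(v)$ for all $g\in U(E)$, and set
$$ B(E):=\conv\phi_E(S^{n-1}). $$
Then $h_{B(E)}(g)=\max_{S^{n-1}}g$, which is positive for $g\neq0$. So $B(E)$ is a convex body of dimension $m-1$ with the origin in its interior, and $\Pos_E-r=-B(E)^\circ$. Polarity exchanges facets and vertices, hence
\begin{equation}\label{dual}
F(E,\eps)=V(B(E),\eps).
\end{equation}

\begin{thm}[{\cite[Theorem 6.3]{blekherman}}]
Every nonnegative $f\in P_{n,2d}$ satisfies $\max_{S^{n-1}}f\leq D\int f\,d\sigma$, where $D=\binom{n+d-1}{d}$.
\end{thm}

For $g\in U(E)$, apply this to $f=(\max g)r-g$. We get $\max(-g)\leq(D-1)\max g$, that is,
\begin{equation}\label{asym}
-B(E)\subseteq(D-1)B(E).
\end{equation}

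Each $f\in E$ corresponds to the affine function $\ell$ on $U(E)$ with $\ell(\phi_E(v))=f(v)$, and then $\ell(0)=\int f\,d\sigma$. Under this correspondence the next lemma applies to forms, with $Z=\phi_E(S^{n-1})$. It is the usual argument with disjoint caps.

\begin{lem}\label{caps}
Let $Z\subset\R^k$ be compact, and let the origin be interior to $B=\conv Z$. Call a finite set $X\subseteq Z$ a test set if every affine function $\ell$ which is nonnegative on $X$ satisfies $\ell\geq-\eps\ell(0)$ on $Z$.
\begin{enumerate}
\item The least size of a test set lies between $V(B,\eps)$ and $(k+1)V(B,\eps)$.
\item Suppose that $\ell_1,\ldots,\ell_N$ are affine, that $\min_Z\ell_i<-\eps\ell_i(0)$ for every $i$, and that the sets $\{z\in Z:\ell_i(z)<0\}$ are pairwise disjoint. Then $V(B,\eps)\geq N/(k+1)$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $\ell(z)+\eps\ell(0)=(1+\eps)\ell(\frac{z}{1+\eps})$. By separation, $X$ is therefore a test set if and only if $B\subseteq(1+\eps)\conv X$. By Carath\'eodory's theorem, each vertex of a polytope contained in $B$ lies in the convex hull of $k+1$ points of $Z$. This proves (1). In (2), a test set must meet each of the $N$ disjoint sets.
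\end{proof}

\begin{rem}\label{gap}
Section 5 of \cite{ergur} assumes that a linear map places $B(E)$ between $\frac1{m-1}B_2^{m-1}$ and $B_2^{m-1}$. This would force $-B(E)\subseteq(m-1)B(E)$. In general John's position needs a translation as well, and a translation changes $V(B(E),\eps)$. The proof of \cite[Corollary 6.3]{ergur} bounds the measure of a translated set as if translation preserved the measure, which it need not do.
\end{rem}

\section{Sections That Need Many Facets}

\subsection{An Extremal Subspace}
We regard forms as functions on the sphere, so that $r=1$ and the degree of a form may be raised by any even number. Let $G$ be the Gegenbauer polynomial $C_d^{n/2}$, normalized by $G(1)=1$. It has the parity of $d$, it has $d$ simple roots in $(-1,1)$, and $|G|\leq1$ on $[-1,1]$. It also gives the reproducing kernel of $P_{n,d}$ (see \cite{DGS}):
\begin{equation}\label{kernel}
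\int G(\ip xv)g(x)\,d\sigma(x)=\frac{g(v)}{D}\qquad(g\in P_{n,d},\ v\in S^{n-1}).
\end{equation}

Put $j=m-3$, so that $n\geq j+2$. Let $\iota\in\{0,1\}$ be the remainder of $d$ modulo $2$. Define
$$ u=G(x_1),\qquad w=\frac{G'(x_1)}{\sqrt{G'(1)}}\,(x_2,\ldots,x_{j+1}),\qquad
p=\begin{cases}x_1^{\iota}G(x_1)&\text{if }d\geq2,\\ x_1x_n&\text{if }d=1.\end{cases} $$
Then $u,w_1,\ldots,w_j\in P_{n,d}$ and $p\in P_{n,2d}$. For $m=3$ the vector $w$ is empty. Set
$$ E_0=\spn\{r,u^2,uw_1,\ldots,uw_j\},\qquad E_*=E_0+\R\,(D|w|^2-2p). $$
Clearly $\dim E_*\leq m$. Should the dimension be smaller, we enlarge $E_*$ arbitrarily.

By \eqref{kernel}, $\int u^2d\sigma=1/D$. Next take $g=x_{i+1}G'(x_1)$ and $v=e_1\cos s+e_{i+1}\sin s$ in \eqref{kernel}, and differentiate at $s=0$. This gives $\int w_i^2d\sigma=1/D$. Since $uw_i$ is odd in $x_{i+1}$, we obtain
\begin{equation}\label{mean}
\int D|w-ua|^2d\sigma=j+|a|^2\qquad(a\in\R^j).
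\end{equation}
Finally $\int p\,d\sigma\geq0$: it equals $1/D$ for $d\geq2$ by \eqref{kernel}, and it vanishes for $d=1$.

The form $|w-ua|^2$ will localize the ratio $w/u$. The form $p$ is included so that we can localize the value of $u$ as well, without adding a dimension.

\begin{lem}\label{bump}
Let $0<\gamma\leq\frac12$, let $a\in\R^j$ with $|a|\leq\frac12$, and put $A=u/\gamma$. There are a point $v\in S^{n-1}$, a number $b\in[\gamma^2,2\gamma]$ and a form $\Phi$ with $b\Phi+2p\in E_0$, such that:
\begin{enumerate}
\item $u(v)=\gamma$, $w(v)=\gamma a$, $p(v)>0$ and $\Phi(v)=0$;
\item $\Phi\geq\frac18(|A|-1)^2$ on the sphere;
\item $\int\Phi\,d\sigma\leq1+2/(D\gamma^2)$;
\item $|p|\leq2p(v)\max\{|A|,|A|^{4/3}\}$ on the sphere.
\end{enumerate}
\end{lem}

\begin{proof}
First let $d=1$, so that $u=x_1$, $w=(x_2,\ldots,x_{j+1})$ and $D=n$. Take the unit vector $v=(\gamma,\gamma a,0,\ldots,0,v_n)$ with $v_n>0$. Then $v_n\geq\frac12$. Put $b=\gamma/v_n$ and
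$$ \Phi=|x-Av|^2=r-2u^2-2u\ip aw-\frac{2p}{b}+\frac{u^2}{\gamma^2}. $$
Statements (1) and (3) can be read from this formula, and (2) is the triangle inequality. For (4), note that $|p|\leq\gamma|A|$ and $p(v)=\gamma v_n$.

Now let $d\geq2$, and let $t_*>0$ be the largest root of $G$. All roots of $G$ are real, so on $(t_*,1]$ the polynomial $G$ is increasing and convex, and $G'/G$ is decreasing. Choose $t\in(t_*,1)$ with $G(t)=\gamma$. Then
$$ t\geq\gamma,\qquad 1-\gamma\leq G'(1)(1-t),\qquad G'(t)\geq\gamma G'(1). $$
Since $n\geq j+2$, the values of $w$ on the slice $x_1=t$ of the sphere fill a ball about the origin. Its squared radius is
$$ (1-t^2)\frac{G'(t)^2}{G'(1)}\geq(1-\gamma)\gamma^2\geq\frac{\gamma^2}{4}. $$
So there is a point $v$ with $v_1=t$ and $w(v)=\gamma a$. Put $b=p(v)=\gamma t^\iota\in[\gamma^2,\gamma]$ and $W=(x_1/t)^\iota$, so that $p=bAW$. We claim that for some $\beta\in[0,\frac13]$,
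\begin{equation}\label{W}
|W|\leq\max\{1,|A|^{1/3}\}\quad\text{and}\quad W^2\leq1-\beta+\beta A^2.
\end{equation}

For even $d$ we have $W=1$, and $\beta=0$ works. For odd $d$, the polynomial $G(s)$ is a positive multiple of $s\prod_i(s^2-s_i^2)$. Hence $sG'(s)/G(s)\geq d\geq3$ for $s>t_*$. Integrating from $t$, we get $|A|\geq|W|^3$ whenever $|x_1|\geq t$, which is the first inequality. It also follows that $\beta:=\gamma/(tG'(t))\leq\frac13$.

For the second inequality write $G(s)^2=Q(s^2)$. The polynomial $Q$ has only real roots, so it is convex on $[t_*^2,1]$, and its tangent at $t^2$ lies below it there. This tangent is increasing and is nonpositive at $t_*^2$. Since $Q\geq0$ on $[0,t_*^2]$, the tangent lies below $Q$ on all of $[0,1]$. Its slope is $\gamma^2/(\beta t^2)$, so $A^2\geq1+(W^2-1)/\beta$. This proves \eqref{W}.

Define $\Phi=(1+\beta)A^2-2AW+1-\beta$. Then $b\Phi+2p\in E_0$ and (1) holds. Statement (3) follows from $\int p\,d\sigma\geq0$, and (4) follows from \eqref{W}. By \eqref{W} again,
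$$ \Phi\geq\Big(|A|-\sqrt{1-\beta+\beta A^2}\Big)^2. $$
The function $s-\sqrt{1-\beta+\beta s^2}$ vanishes at $s=1$ and has derivative at least $1-\sqrt\beta>1/\sqrt8$. This gives (2).
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
Suppose that $m\geq4$, so that $D\geq3$. Put $\kappa=32m\eps$. For $\frac14\leq\gamma\leq\frac12$ and $|a|\leq\frac12$, take $v$, $b$ and $\Phi$ from Lemma \ref{bump}, and let
$$ f_{\gamma,a}=D|w-ua|^2+b\Phi-\kappa u^2. $$
Modulo $E_0$ this form is $D|w|^2-2p$, so it lies in $E_*$. By \eqref{mean} and the lemma,
$$ \int f_{\gamma,a}\,d\sigma\leq j+\frac14+2\gamma+\frac4{D\gamma}<j+7\leq2m,\qquad f_{\gamma,a}(v)=-\kappa\gamma^2\leq-2m\eps. $$
Moreover $b\Phi\geq\frac18(|u|-\gamma)^2$ and $|u|\leq1$. So wherever $f_{\gamma,a}$ is negative we have
$$ u\neq0,\qquad \Big|\frac wu-a\Big|<\sqrt{\frac\kappa D},\qquad \big||u|-\gamma\big|<\sqrt{8\kappa}. $$
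Let $a$ run over a $2\sqrt{\kappa/D}$-separated set and $\gamma$ over a $2\sqrt{8\kappa}$-separated set. The negative sets are then disjoint, and Lemma \ref{caps} gives
$$ F(E_*,\eps)\geq\frac1m\Big(\frac14\sqrt{\frac D\kappa}\Big)^{m-3}\max\Big\{1,\frac1{8\sqrt{8\kappa}}\Big\}\geq\Big(\frac c{\sqrt m}\Big)^m\Lambda_{m-1}(D,\eps). $$

Now suppose that $m=3$, so that $E_*$ contains $r$, $u^2$ and $p$. For $\frac1{2\sqrt D}\leq\gamma\leq\frac12$ let
$$ f_\gamma=\Phi-10\eps\,\frac{p}{p(v)}. $$
Then $\int f_\gamma\,d\sigma\leq9$ and $f_\gamma(v)=-10\eps$. Wherever $f_\gamma$ is negative, parts (2) and (4) of Lemma \ref{bump} give
$$ \big||A|-1\big|<13\sqrt\eps\,\max\{|A|^{1/2},|A|^{2/3}\}. $$
In particular $A\neq0$. For $|A|\leq1$ the inequality implies $|A|^{-1/2}<1+13\sqrt\eps$, and for $|A|\geq1$ it implies $|A|^{1/3}<1+13\sqrt\eps$. In both cases
$$ \big|\ln|u|-\ln\gamma\big|<3\ln(1+13\sqrt\eps)\leq39\ln(1+\sqrt\eps). $$
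The number $\ln\gamma$ ranges over an interval of length $\frac12\ln D$. So at least $\ln D/(156\ln(1+\sqrt\eps))$ of the forms $f_\gamma$ have pairwise disjoint negative sets. As $D\geq2$, Lemma \ref{caps} completes the proof.
\end{proof}

\subsection{An Extremal Convex Body}
For general bodies we can avoid the loss of $m^{m/2}$ by using an annulus in hyperbolic space.

\begin{proof}[Proof of the lower bound in Theorem \ref{bodies}]
For $k=2$ take $B(E_*)$ with $m=3$, $d=1$ and $n=\lfloor\mu\rfloor+1$, and use \eqref{dual} and \eqref{asym}. From now on let $k\geq3$.

Suppose first that $\mu<48\max\{1,\eps\}$. If $\eps\geq1$, then $\Lambda_k(\mu,\eps)\leq C^k$ and there is nothing to prove. If $\eps<1$, then $\Lambda_k(\mu,\eps)\leq C^k\eps^{-(k-1)/2}$ and the unit ball suffices. Indeed, Lemma \ref{caps} applies to $Z=S^{k-1}$ and the functions $1-\ip z\theta-2\eps$, with $\theta$ in a $4\sqrt\eps$-separated subset of $S^{k-1}$.

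In the remaining case $T=\sqrt{\mu/3}$ satisfies $T\geq4$ and $T^2\geq16\eps$. On $\R\times\R^{k-1}$ consider the Lorentz form $[z,\zeta]=z_0\zeta_0-\sum_{i\geq1}z_i\zeta_i$. Let $a_0>0$ satisfy $\cosh a_0=T$. Let $Z$ consist of the point $z_*=(2/T,0)$ and the points
$$ z(a,\theta)=(\cosh a,\ \theta\sinh a),\qquad a_0\leq a\leq a_0+\ln2,\quad\theta\in S^{k-2}. $$
The latter have first coordinate in $[T,2T]$. We take $o=(4/T,0)$ as the origin, and put $B=\conv Z$.

The points $z_*$ and $z(a_0,\theta)$ span a circular cone of half angle at least $\pi/4$. So $B$ contains the ball of radius $1/T$ about $o$. It lies in the ball of radius $3T$ about $o$. Hence $-B\subseteq3T^2B=\mu B$.

For $\zeta=z(a',\theta')$ let $\ell_\zeta(z)=[z,\zeta]-1-8\eps z_0/T$. Then
$$ \ell_\zeta(o)\leq7,\qquad\ell_\zeta(\zeta)\leq-8\eps,\qquad\ell_\zeta(z_*)\geq1-16\eps/T^2\geq0. $$
For $z=z(a,\theta)$ we have
\begin{align*}
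[z,\zeta]-1&=\cosh(a-a')-1+\tfrac12\sinh a\,\sinh a'\,|\theta-\theta'|^2\\
&\geq\tfrac12(a-a')^2+\tfrac14T^2|\theta-\theta'|^2.
\end{align*}
If $\ell_\zeta(z)<0$, the left side is less than $16\eps$, so $|a-a'|<6\sqrt\eps$ and $|\theta-\theta'|<8\sqrt\eps/T$. Choosing $a'$ and $\theta'$ from separated sets and applying Lemma \ref{caps}, we get
\[ V(B,\eps)\geq\frac1{k+1}\Big(\frac T{16\sqrt\eps}\Big)^{k-2}\max\Big\{1,\frac{\ln2}{12\sqrt\eps}\Big\}\geq c^k\Lambda_k(\mu,\eps).\qedhere \]
\end{proof}

\begin{rem}
The exponent $k-2$ appears here as the volume entropy of hyperbolic space of dimension $k-1$. A relation between volume entropy and polytope approximation is known in Hilbert geometry \cite{VW}.
\end{rem}

\section{Optimal Approximation Polytopes}

We now prove the upper bound in Theorem \ref{bodies}. By \eqref{dual} and \eqref{asym}, it implies the upper bound in Theorem \ref{main}. By Lemma \ref{caps}, passing to pointwise evaluations costs at most a factor $m$. Throughout this section $-B\subseteq\mu B$ and $L=\conv(B\cup-B)$, so that
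$$ B\subseteq L\subseteq\mu B. $$

\subsection{Dimension at Least Three}
Bronshtein and Ivanov \cite{BI} control a boundary point together with its unit normal by looking at their sum. The underlying inequality is the one behind Minty's parametrization of monotone operators \cite{minty}. In \cite[Lemma 3]{NNR} such sums are counted by packing disjoint chains of balls. We let the point and the normal be scaled independently, and pack parallelograms. When the origin is badly placed, a boundary point can be almost orthogonal to its normal. The parallelogram then has large area, and this is what saves the factor $\sqrt\mu$.

\begin{lem}\label{pack}
Let $k\geq3$, $\nu>0$ and $0<\eta\leq1$. Let $x_1,\ldots,x_N\in B$ and $y_1,\ldots,y_N\in B^\circ\cap\nu L^\circ$ satisfy
$$ \ip{x_i}{y_i}=1\ \text{ for all }i,\qquad\ip{x_j}{y_i}<1-\eta\ \text{ for }j<i. $$
Then $N\leq C^k\nu^{(k-2)/2}\eta^{-(k-1)/2}$.
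\end{lem}

\begin{proof}
Applying a linear map to $B$ and the $x_i$, and its inverse transpose to the $y_i$, we may assume that $L$ is as in Theorem \ref{M}. Sort the pairs into classes indexed by integers $s,t\geq0$, according to
$$ 2^{-s-1}<\norm{x_i}_L\leq2^{-s},\qquad2^{-t-1}\nu<\norm{y_i}_{L^\circ}\leq2^{-t}\nu. $$
Fix a nonempty class and put $R=2^{-s-t}\nu$. Since $\ip{x_i}{y_i}=1$, we have $R\geq1$. Multiply the $x_i$ in this class by $2^s\sqrt R$, and divide the $y_i$ by the same number. The products $\ip{x_i}{y_j}$ do not change, and in particular they are all at most $1$. By \eqref{norms} we now have
$$ x_i\in\sqrt R\,L,\qquad y_i\in\sqrt R\,L^\circ,\qquad|x_i||y_i|\geq C_0^{-2k}R/4. $$

Put $\rho=\sqrt{\eta/5}$, and consider the parallelograms
$$ \Pi_i=\{\alpha x_i+\beta y_i:\ 4\leq\alpha+\beta\leq6,\ |\alpha-\beta|\leq2\rho\}. $$
All the coefficients $\alpha,\beta$ here lie in $[1,4]$. We claim that the sets $\Pi_i+\rho B_2^k$ are pairwise disjoint. For $j<i$, the difference of a point of $\Pi_i$ and a point of $\Pi_j$ is $\xi+\zeta$, where $\xi=\alpha x_i-\alpha'x_j$ and $\zeta=\beta y_i-\beta'y_j$. We have
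$$ \ip\xi\zeta=(\alpha-\alpha')(\beta-\beta')+\alpha\beta'(1-\ip{x_i}{y_j})+\alpha'\beta(1-\ip{x_j}{y_i}). $$
The first term is at least $-\frac14\big((\alpha-\beta)-(\alpha'-\beta')\big)^2\geq-4\rho^2$. The second is nonnegative, and the third exceeds $\eta=5\rho^2$. So $|\xi+\zeta|^2\geq4\ip\xi\zeta>4\rho^2$, which proves the claim.

The area of $\Pi_i$ is $4\rho\sqrt{|x_i|^2|y_i|^2-1}$, and $\Pi_i$ contains a segment of length $|x_i+y_i|\geq2$. Using $\omega_k\leq2\omega_{k-1}\leq4\omega_{k-2}$, we obtain
\begin{align*}
\operatorname{vol}(\Pi_i+\rho B_2^k)&\geq\omega_k\rho^{k-1}\max\Big\{1,\sqrt{|x_i|^2|y_i|^2-1}\Big\}\\
&\geq\tfrac12\omega_k\rho^{k-1}|x_i||y_i|\ \geq\ \tfrac18\omega_k\rho^{k-1}C_0^{-2k}R.
\end{align*}
All these sets lie in $4\sqrt R(L+L^\circ)+B_2^k$, which is covered by $C_0^{2k}$ balls of radius $9\sqrt R$. Comparing volumes, the class has at most
$$ 8(9C_0^4)^k\,R^{\frac{k-2}2}\rho^{-(k-1)} $$
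members. Since $k\geq3$, we have $R^{(k-2)/2}\leq2^{-(s+t)/2}\nu^{(k-2)/2}$. Summing over $s$ and $t$ finishes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{bodies} for $k\geq3$]
Choose $Y\subset L$ with at most $5^k$ points and $L\subseteq2\conv Y$. We start with $X=\mu^{-1}Y\subset B$ and add points one at a time. As long as $B\not\subseteq(1+\eps)\conv X$, there is a vector $y$ with $h_B(y)=1$ and $h_X(y)<1/(1+\eps)$. We then add to $X$ a point $x\in B$ with $\ip xy=1$. At each step
$$ \norm y_{L^\circ}=h_L(y)\leq2\mu\,h_X(y)<\frac{2\mu}{1+\eps}. $$
So the successive pairs $(x,y)$ satisfy the assumptions of Lemma \ref{pack} with $\nu=2\mu/(1+\eps)$ and $\eta=\eps/(1+\eps)$. The process therefore stops after at most
$$ C^k\Big(\frac{2\mu}\eps\Big)^{\frac{k-2}2}\sqrt{1+\frac1\eps} $$
steps, and $P=\conv X$ is the required polytope.
\end{proof}

\begin{rem}
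For $\eps\leq1$ the set $Y$ is not needed, since $\nu=\mu$ is always admissible. For forms the construction then reads as follows. Start with any one point of the sphere. While some $f\in E$ is nonnegative at the chosen points and has $\min f<-\eps\int f\,d\sigma$, add a minimizer of $f$. For $m\geq4$, every run of this cutting plane method stops within $C^m\Lambda_{m-1}(D,\eps)$ steps. Milman's ellipsoid enters only in the analysis. For greedy schemes of this kind in the Hausdorff metric, see \cite{kamenev}.
\end{rem}

\subsection{The Plane}
For $k=2$ the sum over classes above would give the square of a logarithm. Monotonicity removes one factor.

\begin{proof}[Proof of the upper bound in Theorem \ref{bodies} for $k=2$]
We may assume that $\frac1{\sqrt2}B_2^2\subseteq L\subseteq B_2^2$. We need a set $X\subset B$ with $h_B\leq(1+\eps)h_X$ on the four sides of the square $[-1,1]^2$. The sides are treated alike, so consider the convex function $g(s)=h_B(1,s)$, and let $g'$ be its right derivative. With $\delta=1/(\sqrt2\mu)$, we have $\delta\leq g\leq\sqrt2$ and $|g'|\leq1$ on $[-1,1]$. It suffices to treat the interval $I=\{s\in[-1,1]:g'(s)\geq0\}$, because the reflection $s\mapsto-s$ takes care of the rest.

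On $I$, each of the three summands of
$$ \Psi(s)=s+\ln g(s)+\ln(g'(s)+\delta) $$
is nondecreasing and right continuous. The total increase of $\Psi$ is at most $2+\ln(2\mu)+\ln(1+\sqrt2\mu)\leq6\ln(2\mu)$. Put $\lambda=\sqrt{\eps/2}$, and partition $I$ according to the integer part of $\Psi/\ln(1+\lambda)$. This gives at most $C\Lambda_2(\mu,\eps)$ intervals, each containing its left endpoint.

Let $s_0$ be such an endpoint. Among the points of $B$ that maximize the inner product with $(1,s_0)$, let $x$ have the largest second coordinate. Then
$$ \ell(s):=\ip x{(1,s)}=g(s_0)+g'(s_0)(s-s_0). $$
For $s$ in the interval that begins at $s_0$, each summand of $\Psi$ has increased by at most $\ln(1+\lambda)$. Consequently
\begin{gather*}
g'(s)-g'(s_0)\leq\lambda(g'(s_0)+\delta),\qquad\delta(s-s_0)\leq\lambda g(s_0),\\
g'(s_0)(s-s_0)\leq g(s)-g(s_0)\leq\lambda g(s_0).
\end{gather*}
By convexity,
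$$ g(s)-\ell(s)\leq(g'(s)-g'(s_0))(s-s_0)\leq2\lambda^2g(s_0)\leq\eps\,\ell(s). $$
So the single point $x$ serves the whole interval.
\end{proof}

\section{Even Symmetric Forms}

In this section $d$ and $\eps$ are fixed, $n$ is large, and implied constants may depend on $d$ and $\eps$. Put $y_l=x_l^2$ and $\pi_i=\sum_ly_l^i$. On the sphere $\pi_1=1$, so $E_{n,2d}$ contains every product $\pi_{i_1}\pi_{i_2}\cdots$ with $i_1+i_2+\ldots\leq d$. The moments of $\sigma$ give
$$ \int\pi_2\,d\sigma<\frac3n,\qquad\int\pi_3\,d\sigma<\frac{15}{n^2},\qquad\norm{\pi_i}_4\leq n\norm{x_1^{2i}}_4=O(n^{1-i}), $$
where $\norm{\cdot}_s$ is the norm of $L^s(\sigma)$. We also need Timofte's half degree principle \cite{timofte}; see also \cite{riener}.

\begin{thm}[Timofte]\label{half}
A symmetric polynomial of degree at most $d$, where $d\geq4$, is nonnegative on $\R_{\geq0}^n$ if it is nonnegative at those points of $\R_{\geq0}^n$ which have at most $\lfloor d/2\rfloor$ distinct nonzero coordinates.
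\end{thm}

\begin{proof}[Proof of Theorem \ref{symm}]
All the lower bounds come from Lemma \ref{caps}.

\emph{Sextics.} Since $\dim E_{n,6}=3$, the upper bound is a case of Theorem \ref{main}. For the lower bound fix an integer $\lambda\geq2$ with $(\lambda-1)^2/\lambda>16\eps$. For $N\in\{1,\lambda^2,\lambda^4,\ldots\}$ with $N\leq n$, let
$$ f_N=\pi_3-\frac{\lambda+\lambda^{-1}}N\,\pi_2+\frac1{N^2}. $$
The mean of $f_N$ is less than $16/N^2$. At a point with $y_1=\ldots=y_N=1/N$, its value is $-(\lambda-1)^2/(\lambda N^2)$. Since $\pi_3\geq\pi_2^2$ on the sphere, $f_N$ is negative only where $1/(\lambda N)<\pi_2<\lambda/N$. These regions are disjoint, and their number is $\Omega(\ln n)$.

\emph{The exponent $1/2$.} Let $d\geq4$ and $\kappa=4+12\eps$. For $\frac12\leq a\leq1$, let
$$ f_a=\sum_ly_l^2(y_l-a)^2-\frac\kappa n\,\pi_2. $$
The sum is at most $\pi_2$, so the mean of $f_a$ is less than $3/n$. Consider a point of the sphere with $y_1=a$ and $y_2=\ldots=y_n$. There the sum is at most $1/n$ and $\pi_2\geq\frac14$, so $f_a\leq-3\eps/n$. By Jensen's inequality with the weights $y_l^2/\pi_2$, the form $f_a$ is negative only where $|\pi_3/\pi_2-a|<\sqrt{\kappa/n}$. This gives $\Omega(\sqrt n)$ disjoint negative sets.

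\emph{The exponent $(q-1)(q-3)$.} We may assume $q\geq4$. Let $g_0=\pi_q$, and let $g_1,\ldots,g_{q-1}$ be the products $\pi_i\pi_j$ with $1\leq i\leq j$ and $i+j\in\{q-1,q\}$. By the Cauchy--Schwarz inequality, $\norm{g_i}_2=O(n^{3-q})$ for all $i$.

We claim that the vector $(g_i/g_0)_{i=1}^{q-1}$ covers a ball $\mathcal B\subset\R^{q-1}$ as $y$ ranges over the points of the simplex supported on the first $q$ coordinates. The Jacobian of $(\pi_1,\ldots,\pi_q)$ in $y_1,\ldots,y_q$ is a nonzero multiple of the Vandermonde determinant, so $(\pi_2,\ldots,\pi_q)$ covers an open set. With $\tau_i=\ln\pi_i$ and $\tau_1=0$, the numbers $\ln(g_i/g_0)$ are $q-1$ linear functions of $\tau_2,\ldots,\tau_q$. If they all vanish, then
$$ \tau_i+\tau_{q-i}=\tau_q=\tau_i+\tau_{q-1-i}\qquad(1\leq i\leq q-2). $$
This forces $\tau_{q-1}=\ldots=\tau_1=0$, and then $\tau_q=0$. So the linear functions are independent, and the claim follows. The ball $\mathcal B$ does not depend on $n$, and $g_0\geq q^{1-q}$ at all the points considered.

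For $a\in\mathcal B$ let
$$ f_a=\sum_{i=1}^{q-1}(g_i-a_ig_0)^2-\kappa\,n^{6-2q}g_0^2\ \in E_{n,2d}. $$
The mean of the sum is $O(n^{6-2q})$, and $\min f_a\leq-\kappa q^{2-2q}n^{6-2q}$. So $\min f_a<-\eps\int f_a\,d\sigma$ if $\kappa$ is a large enough constant. The form $f_a$ is negative only where $(g_i/g_0)_i$ is at distance less than $\sqrt\kappa\,n^{3-q}$ from $a$. A separated subset of $\mathcal B$ now gives $\Omega(n^{(q-1)(q-3)})$ disjoint negative sets.

\emph{The upper bound for $d\geq4$.} For integers $n_1,\ldots,n_q\geq0$ with sum at most $n$, consider the vectors of $\R^n$ which are constant on consecutive blocks of lengths $n_1,\ldots,n_q$ and vanish afterwards. This defines at most $(n+1)^q$ subspaces, each of dimension at most $q$. Define $\theta>0$ by $2d^2D\theta^2=\eps/(1+\eps)$. Choose a $\theta$-net for the geodesic distance in the unit sphere of each subspace, and let $X$ be the union of these nets. As $D=O(n^d)$, we can arrange that $X$ has $O(n^{q+d(q-1)/2})$ points.

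Let $g\in U(E_{n,2d})$, and let $M$ be its maximum over the union of these spheres, attained at $v$. Theorem \ref{half}, applied to $Mr-g$ as a polynomial in $y$, shows that $M$ is the maximum of $g$ on $S^{n-1}$. By \eqref{asym} we have $|g|\leq DM$. Along a great circle through $v$, the function $g$ is a trigonometric polynomial of degree at most $2d$, and its derivative vanishes at $v$. Bernstein's inequality bounds its second derivative by $4d^2DM$. So at a point $x\in X$ within distance $\theta$ of $v$,
$$ g(x)\geq M-2d^2DM\theta^2=\frac M{1+\eps}. $$
With $E=E_{n,2d}$ this says that $B(E)\subseteq(1+\eps)\conv\phi_E(X)$, and \eqref{dual} completes the proof.
\end{proof}

\end{document}
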